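# Linear Convergence of Gauss–Seidel Coordinate Gradient Descent for Nonseparable Polyhedral Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Ng and Qi proved that coordinate gradient descent for $f(x)+c\|Lx\|_1$ converges linearly under the Luo–Tseng assumptions if every block is chosen by a greedy rule. We treat the Gauss–Seidel rule, with any polyhedral convex term and any finite family of subspaces as blocks. The only condition on the blocks is that blockwise optimality imply optimality, which is necessary for convergence on all instances. Under this condition we prove R-linear convergence when $f$ is convex with Lipschitz gradient, a local error bound holds, and the stepsizes pass a curvature test. Nonconvex $f$ is allowed if nearby stationary points share their objective value and their gradient of $f$, and the objective stays bounded below. Examples show that neither the test nor the gradient condition can be dropped. Both are unnecessary with periodic greedy steps or randomly ordered sweeps.

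**AMS subject classifications:** 65K05, 90C25, 90C26

**Key words:** Coordinate descent, Gauss–Seidel rule, polyhedral function, error bound, linear convergence.

## 1. Introduction

The problem studied in this paper is
$$\min_x\ F_c(x):=f(x)+cP(x),\tag{1.1}$$
where $c>0$, the function $P:\mathbb R^n\to(-\infty,\infty]$ is proper, convex and polyhedral, and, for some $\zeta>0$,
$$\|\nabla f(y)-\nabla f(z)\|\le\zeta\|y-z\|\quad\forall y,z\in\mathbb R^n.\tag{1.2}$$
These hypotheses are in force throughout. No separability of $P$ is assumed. Examples include linearly constrained smooth problems and the restoration model
$$\min_x\ \|Ax-b\|^2+c\|Lx\|_1.\tag{1.3}$$

Tseng and Yun [18] introduced the coordinate gradient descent (CGD) method for separable $P$. They proved linear convergence for Gauss–Seidel and Gauss–Southwell-q rules under the error bound assumptions of Luo and Tseng [7]. Bai, Ng and Qi [2, Theorem 3.1] carried the Gauss–Southwell-q result over to $P(x)=\|Lx\|_1$. Their rule compares every block with the full $n$-dimensional subproblem. They give no rate for the Gauss–Seidel rule, and cyclic coordinate descent is known to stall on such problems [5].

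For linear coupling constraints, rates are available for greedy and random blocks [10, 13, 19]. There are also cyclic variants whose directions depend on the iterate, such as the almost cyclic method [3, 17] and the vertex method of [9]. For a fixed cycle of overlapping subspaces, the closest results belong to the theory of subspace correction. There one assumes a stable decomposition of the nonsmooth term along the intermediate iterates of a sweep, as in Badea and Krause [1]. Recently, Park [12] found an exact variational expression for the worst-case contraction of the objective gap in one sweep when $f$ is convex and quadratic. This gives a linear rate when the contraction factor is less than one. However, the factor can equal one even if $f$ is strongly convex and blockwise optimality implies optimality (Example 4.1).

In this paper we prove linear convergence without such a contraction. Call a family of blocks *complete* if blockwise optimality implies optimality for every linear perturbation of $P$. For a complete family, under the assumptions of [2] on the problem and the parameters, Theorem 3.1 shows the following unless the objective tends to $-\infty$.

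* The Gauss–Seidel rule converges R-linearly if the stepsizes pass a curvature test and $\nabla f$ agrees at nearby stationary points. The second condition is automatic for convex $f$, and the rate then has the optimal order in the error bound constant.
* Neither extra condition is needed if the sweeps are randomly ordered, or if one step in every $s$ is greedy within the family. The latter statement contains [2, Theorem 3.1].

The first assertion is the main contribution, and to our knowledge it is new even for strongly convex quadratic $f$. Its proof replaces the polyhedral term by one with small slopes that retains all small block subgradients (Lemma 2.4). This yields a new merit function for each tail of the sequence. The device is related in spirit to exact regularization of linear programs [8] and to the weight reduction of Frank and Tardos [4]. The second assertion combines the argument of [2, 18] with a decomposition of the kind used in [11, 19], which we derive from completeness.

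We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the unit coordinate vectors. On the polyhedron $\Omega:=\operatorname{dom}P$ we have $P(x)=\max_j(a_j^Tx+b_j)$. The *cells* $\Omega_j:=\{x\in\Omega: P(x)=a_j^Tx+b_j\}$ may be assumed nonempty. For a convex function $\phi$, a point $x\in\operatorname{dom}\phi$ and a subspace $V$, put
$$\partial_V\phi(x):=\{u\in\mathbb R^n:\ \phi(x+v)\ge\phi(x)+u^Tv\ \ \forall v\in V\}.$$
The set of stationary points is $\bar X:=\{x\in\Omega:-\nabla f(x)\in c\,\partial P(x)\}$.

Section 2 describes the method and its search directions. Section 3 contains the main theorem. Section 4 tests its hypotheses on three examples, Section 5 gives applications, and Section 6 concludes.

## 2. The coordinate gradient descent method

Fix a family $\mathscr V$ of $m$ subspaces of $\mathbb R^n$, called blocks. The blocks of [2] are the coordinate subspaces. For $x\in\Omega$, a subspace $V$ and a symmetric $H\succ0$, let
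$$q_H(x;V):=\min_{d\in V}\Big\{\nabla f(x)^Td+\tfrac12d^THd+cP(x+d)-cP(x)\Big\}\le0,\tag{2.1}$$
and let $d_H(x;V)$ be the minimizer. We omit $V$ when $V=\mathbb R^n$. The residual $r(x):=\|d_I(x)\|$ vanishes exactly on $\bar X$.

**Algorithm 2.1** (CGD method [2, 18]). Fix $\beta,\theta\in(0,1)$, $\gamma\in[0,1)$ and $x^0\in\Omega$. For $k=0,1,\dots$:

**Step 1.** Select $V^k\in\mathscr V$, $H^k\succ0$ and $\alpha^k_{\rm init}>0$.

**Step 2.** Compute $d^k=d_{H^k}(x^k;V^k)$.

**Step 3.** Take the largest $\alpha^k\in\{\alpha^k_{\rm init}\beta^j\}_{j\ge0}$ with
$$F_c(x^k+\alpha^kd^k)\le F_c(x^k)+\theta\alpha^k\Delta^k,\tag{2.2}$$
where $\Delta^k:=\nabla f(x^k)^Td^k+\gamma (d^k)^TH^kd^k+cP(x^k+d^k)-cP(x^k)$.

**Step 4.** Set $x^{k+1}=x^k+\alpha^kd^k$.

Let $s\ge1$ be an integer. The *Gauss–Seidel rule* is
$$\{V^k,\dots,V^{k+s-1}\}=\mathscr V\quad\forall k.\tag{2.3}$$
The *periodic Gauss–Southwell-q rule* requires that any $s$ consecutive indices include an $l$ with
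$$q_{D^l}(x^l;V^l)\le\nu\min_{V\in\mathscr V}q_{D^l}(x^l;V),\tag{2.4}$$
where $\nu\in(0,1]$ is fixed and $D^l\succ0$.

**Definition 2.1.** The family $\mathscr V$ is *complete* for $P$ if $\bigcap_{V\in\mathscr V}\partial_VP(x)=\partial P(x)$ for all $x\in\Omega$.

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector $z$ of the subspace is a *conformal* sum of elementary vectors, meaning that each nonzero entry of a summand has the sign of the corresponding entry of $z$ [15].

**Proposition 2.1.**

(a) *If $\mathscr V$ is not complete, then for every $c>0$ there are a function $f(x)=\frac12\|x-b\|^2$ and a nonstationary $x^0\in\Omega$ from which Algorithm 2.1 never moves.*

(b) *Let $\mathscr V$ be complete, $z\in\Omega$ and $\pi=P'(z;\cdot)$. Then every $y\in\operatorname{dom}\pi$ has a decomposition*
$$y=\sum_{V\in\mathscr V}y_V,\qquad y_V\in V,\qquad\sum_{V\in\mathscr V}\pi(y_V)=\pi(y).\tag{2.5}$$

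(c) *For $P(x)=\|Lx\|_1$ the following are equivalent:*

1. *$\mathscr V$ is complete;*
2. *every $y\in\mathbb R^n$ has a decomposition (2.5) with $\pi=P$;*
3. *$\ker L=\sum_V(V\cap\ker L)$, and every elementary vector of the range of $L$ lies in $LV$ for some $V\in\mathscr V$.*

*Proof.* (a) Choose $x^0$ and $u\in\bigcap_V\partial_VP(x^0)\setminus\partial P(x^0)$, and put $b=x^0+cu$. Then $-\nabla f(x^0)=cu$, so every block direction vanishes although $x^0\notin\bar X$.

(b) Let $\tilde\pi(y)$ be the infimum of $\sum_V\pi(y_V)$ subject to the first two conditions in (2.5). Then $\tilde\pi\ge\pi$ by subadditivity, and $\tilde\pi(0)=0$. By [16, Corollary 19.3.4], $\tilde\pi$ is polyhedral and the infimum is attained when finite. Thus $\pi$ and $\tilde\pi$ are closed proper sublinear functions. They coincide because
$$\partial\tilde\pi(0)=\bigcap_V\partial_VP(z)=\partial P(z)=\partial\pi(0).$$

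(c) Part (b) with $z=0$ shows that 1 implies 2. Assume 2 and let $u\in\bigcap_V\partial_VP(x)$. For $v$ in a block, $u^Tv\le P(x+v)-P(x)\le P(v)$. Hence $u^Ty\le P(y)$ for all $y$. Decomposing $x$ by (2.5) gives $-u^Tx_V\le P(x-x_V)-P(x)\le-P(x_V)$, so $u^Tx\ge P(x)$. Therefore $u\in\partial P(x)$, which is 1.

In a decomposition as in 2, equality in the triangle inequality forces the support of each $Ly_V$ into that of $Ly$. If $Ly=0$, all $y_V$ lie in $\ker L$. If $Ly$ is elementary, some $Ly_V$ is a nonzero multiple of it. This gives 3.

Finally, assume 3. Write $Ly$ as a conformal sum of elementary vectors $Lv_i$, each $v_i$ lying in a block, and decompose $y-\sum_iv_i$ within $\ker L$. Collecting terms by block and using subadditivity gives 2. □

### 2.1. Properties of search direction

We use two classical results.

* **Hoffman's bound** [6]. For each matrix $G$ there is $C$ such that $\operatorname{dist}(w,\{w':Gw'\ge g\})\le C\|(g-Gw)_+\|$ for all $w$ and all $g$ for which the set is nonempty.
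* **Robinson's theorem** [14]. If the graph of a multifunction $S$ is a finite union of polyhedra, there is $C$ such that every $y_0$ has a neighborhood on which $\operatorname{dist}(w,S(y_0))\le C\|y-y_0\|$ for all $w\in S(y)$. The constant $C$ does not depend on $y_0$.

The first lemma collects standard estimates; compare [18].

**Lemma 2.1.** *Let $\underline\lambda I\preceq H\preceq\bar\lambda I$ with $0<\underline\lambda\le1\le\bar\lambda$. Put $d=d_H(x;V)$ and $\omega=\nabla f(x)^Td+cP(x+d)-cP(x)$. Then*
$$-\nabla f(x)-Hd\in\partial_V(cP)(x+d),\tag{2.6}$$
$$\omega\le-d^THd,\qquad\omega\le q_H(x;V)\le-\tfrac12d^THd,\tag{2.7}$$
$$\|d_I(x;V)\|\le(1+\bar\lambda)\|d\|,\qquad|q_I(x;V)|/\bar\lambda\le|q_H(x;V)|\le|q_I(x;V)|/\underline\lambda.\tag{2.8}$$

*Proof.* The inclusion (2.6) is the optimality condition for (2.1). Testing it with $v=-d$ gives (2.7). With $d'=d_I(x;V)$, the two optimality conditions give $(d'-Hd)^T(d-d')\ge0$, so $\|d'\|^2\le d^T(I+H)d'$. Finally, for $t\ge1$ and $G\succ0$, the trial vector $d_G(x;V)/t$ and convexity give $q_{tG}(x;V)\le q_G(x;V)/t$. Since $q_G$ is monotone in $G$, (2.8) follows. □

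The next two lemmas make completeness quantitative.

**Lemma 2.2.** *Let $\mathscr V$ be complete. There are $\ell,\eta>0$ and $\kappa\ge1$, depending only on $cP$, $\mathscr V$ and $\zeta$, such that $d_I(\cdot\,;V)$ is $\ell$-Lipschitz on $\Omega$ for $V\in\mathscr V\cup\{\mathbb R^n\}$, and*
$$r(x)\le\kappa\max_{V\in\mathscr V}\|d_I(x;V)\|\quad\text{whenever this maximum is at most }\eta.\tag{2.9}$$
*If $P(x)=\|Lx\|_1$, one can take $\eta=\infty$ and $\ell,\kappa$ independent of $c$.*

*Proof.* For $(x,g)\in\Omega\times\mathbb R^n$, let $p_V(x,g)$ minimize $g^Td+\frac12\|d\|^2+cP(x+d)$ over $V$. It is the unique $d\in V$ with $-g-d\in c\,\partial P(x+d)+V^\perp$. Hence the graph of $p_V$ is a finite union of polyhedra. A single-valued map with such a graph and a convex domain is piecewise affine and Lipschitz. With (1.2), this gives $\ell$.

By completeness, $p_{\mathbb R^n}$ vanishes on the common zero set $Z$ of the maps $p_V$, $V\in\mathscr V$. Apply Robinson's theorem at $0$ to the inverse of $(p_V)_{V\in\mathscr V}$. It gives
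$$\operatorname{dist}((x,g),Z)\le C\max_V\|p_V(x,g)\|$$
whenever the maximum is small enough. The Lipschitz continuity of $p_{\mathbb R^n}$ now yields (2.9).

For $P(x)=\|Lx\|_1$, regard $c\ge0$ as a further variable. The optimality condition says that $g+d+L^Ty\in V^\perp$ for some $y$ with $|y_i|\le c$, where $y_i=c\operatorname{sign}(L(x+d))_i$ if $(L(x+d))_i\ne0$. The graph in $(x,g,c,d)$ is therefore a finite union of polyhedral cones. The blocks span $\mathbb R^n$ by Proposition 2.1(c). So at $c=0$ the common zeros have $g=0$ and are again zeros of $p_{\mathbb R^n}$. The preceding argument applies, and homogeneity in $(x,g,c)$ removes the threshold. □

**Lemma 2.3.** *If $\mathscr V$ is complete, there are $\kappa',\eta'>0$ such that $|q_I(x)|\le\kappa'\max_{V\in\mathscr V}|q_I(x;V)|$ whenever $r(x)\le\eta'$.*

*Proof.* We first find $\rho>0$ such that every $x\in\Omega$ admits a $z\in\Omega$ with
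$$P(x')=P(z)+P'(z;x'-z)\quad\text{for }\|x'-x\|\le\rho.\tag{2.10}$$
Describe $\Omega$ by finitely many inequalities. Consider the cells together with the nonempty faces of $\Omega$ on which one given inequality is tight. If a subcollection has empty intersection, the infimum over $x$ of the largest $\ell_\infty$-distance to its members is positive, being the attained value of a linear program. Take $\rho$ below all these finitely many values.

The members that meet the ball in (2.10) then have a common point $z$. Every affine piece active at a point of the ball in $\Omega$ is active at $z$, which gives (2.10) for $x'\in\Omega$. If $x'\notin\Omega$, the segment from $x$ to $x'$ leaves $\Omega$ at a point where an inequality violated by $x'$ is tight. That inequality is tight at $z$, so both sides of (2.10) are infinite.

Let $\pi=P'(z;\cdot)$, $d=d_I(x)$, $y=x-z$ and $y'=y+d$. The last condition in (2.5) is equivalent to $\sum_V\pi(y_V)\le\pi(y)$. So (2.5) is a linear system with a fixed matrix and a right-hand side that is Lipschitz in $y\in\operatorname{dom}\pi$. By Proposition 2.1(b) and Hoffman's bound, $y$ and $y'$ have decompositions for which $d_V:=y'_V-y_V$ satisfies $\|d_V\|\le\kappa_1\|d\|$. Only finitely many functions $\pi$ occur, so $\kappa_1\ge1$ can be chosen independent of $x$.

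Subadditivity gives $\pi(y+d_V)-\pi(y)\le\pi(y'_V)-\pi(y_V)$. If $\|d\|\le\eta':=\rho/\kappa_1$, summing and using (2.10) gives
$$\sum_V\big(P(x+d_V)-P(x)\big)\le P(x+d)-P(x).$$
Use $td_V$, with $t=1/(m\kappa_1^2)$, as a trial vector in (2.1). By convexity, $\sum_Vq_I(x;V)\le t\,q_I(x)$. Thus $\kappa'=m/t$ will do. □

The following lemma is the key to the Gauss–Seidel rule. It does not require completeness.

**Lemma 2.4.** *There is a constant $K$, depending only on $P$ and $\mathscr V$, with the following property. Let $\phi(x)=cP(x)+\bar g^Tx$ with $c>0$ and $\bar g\in\mathbb R^n$, and let $\varepsilon\ge0$. Then there is a convex function $\psi$ with domain $\Omega$, which is $K\varepsilon$-Lipschitz on $\Omega$, such that*
$$u\in\partial_V\phi(z),\quad\|u\|\le\varepsilon\quad\Longrightarrow\quad u\in\partial_V\psi(z)\tag{2.11}$$
*for all $z\in\Omega$ and all $V\in\mathscr V\cup\{\mathbb R^n\}$.*

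*Proof.* Let $\mathscr W$ be the set of tuples $w=(g_j,\beta_j)_j$, with one pair for each cell, such that
$$g_j^Tx+\beta_j\ge g_i^Tx+\beta_i\quad\text{for all }i,j\text{ and all }x\in\Omega_j.$$
Each cell is generated by finitely many points and directions, so $\mathscr W$ is a polyhedral cone. For $w\in\mathscr W$, let $\psi_w(x)=\max_j(g_j^Tx+\beta_j)$ on $\Omega$, and let $\psi_w=\infty$ elsewhere. This convex function equals its $j$-th piece on $\Omega_j$. We have $\phi=\psi_{w^0}$, where $w^0\in\mathscr W$ is given by $g_j^0=ca_j+\bar g$ and $\beta_j^0=cb_j$.

Let $\mathcal T_j(z)$ be the tangent cone of $\Omega_j$ at $z$. We claim that $u\in\partial_V\psi_w(z)$ if and only if
$$g_j^Tv\ge u^Tv\quad\text{whenever }z\in\Omega_j\text{ and }v\in V\cap\mathcal T_j(z).\tag{2.12}$$
Necessity holds because $z+tv\in\Omega_j$ for small $t>0$. For sufficiency, let $v\in V$ with $z+v\in\Omega$. The cells are closed, convex and finite in number, so one cell $\Omega_j$ contains an initial part of the segment from $z$ to $z+v$. Convexity then gives $\psi_w(z+v)-\psi_w(z)\ge g_j^Tv\ge u^Tv$.

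Only finitely many cones $V\cap\mathcal T_j(z)$ occur. Choose a finite set $\mathscr E$ of unit vectors containing a set of generators for each of them. Consider the following linear system in $w$:
$$w\in\mathscr W,\qquad g_j^Tv\ge\min\{(g_j^0)^Tv,\varepsilon\}\quad\text{for all }j\text{ and }v\in\mathscr E\text{ with }(g_j^0)^Tv\ge-\varepsilon.$$
It is solved by $w^0$, and all its right-hand sides lie in $[-\varepsilon,\varepsilon]$. Its matrix is a row submatrix of one matrix determined by $P$ and $\mathscr V$. Hoffman's bound at the origin therefore gives a solution with $\|w\|\le K\varepsilon$, where $K$ depends only on $P$ and $\mathscr V$. The function $\psi=\psi_w$ is $K\varepsilon$-Lipschitz on $\Omega$.

Let $u\in\partial_V\phi(z)$ with $\|u\|\le\varepsilon$. If $z\in\Omega_j$ and $v\in\mathscr E\cap V\cap\mathcal T_j(z)$, then $(g_j^0)^Tv\ge u^Tv\ge-\varepsilon$. Hence $g_j^Tv\ge\min\{(g_j^0)^Tv,\varepsilon\}\ge u^Tv$. This verifies (2.12) for $w$. □

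## 3. Convergence analysis

The first two assumptions are those of [2, Theorem 3.1].

**Assumption 3.1.** The eigenvalues of $H^k$, and of $D^k$ when it is used, lie in $[\underline\lambda,\bar\lambda]$, where $0<\underline\lambda\le1\le\bar\lambda$. Also $0<\alpha_0\le\alpha^k_{\rm init}\le1$.

**Assumption 3.2.** (a) $\bar X\ne\emptyset$, and for each $\xi$ there are $\tau,\epsilon>0$ such that $\operatorname{dist}(x,\bar X)\le\tau r(x)$ if $F_c(x)\le\xi$ and $r(x)\le\epsilon$.

(b) There is $\delta>0$ such that $F_c(x)=F_c(y)$ for all $x,y\in\bar X$ with $\|x-y\|<\delta$.

Below, $\tau$ is the constant for $\xi=F_c(x^0)$. The third assumption is used only in part (a) of the theorem.

**Assumption 3.3.** (a) There is $\delta'>0$ such that $\nabla f(x)=\nabla f(y)$ for all $x,y\in\bar X$ with $\|x-y\|<\delta'$.

(b) There is $\sigma\in(0,1)$ such that, for all $k$, the stepsize $\alpha=\alpha^k$ passes the curvature test
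$$f(x^k+\alpha d^k)-f(x^k)-\alpha\nabla f(x^k)^Td^k\le(1-\sigma)\alpha\,(d^k)^TH^kd^k.\tag{3.1}$$

**Remark 3.1.** Assumptions 3.2(b) and 3.3(a) hold if $\bar X$ is finite or $f$ is convex. For convex $f$, the gradient condition follows from the monotonicity of $\partial P$ and the cocoercivity inequality
$$\|\nabla f(x)-\nabla f(y)\|^2\le\zeta(\nabla f(x)-\nabla f(y))^T(x-y).$$
Assumption 3.2(a) holds for every quadratic $f$ with $\bar X\neq\emptyset$, by Robinson's theorem applied to the inverse of the piecewise affine map $d_I$. See [7, 18] for further cases.

**Remark 3.2.** Assumption 3.3(b) can be enforced without knowing $\zeta$. Backtrack from $\alpha=1$ until (3.1) holds with $\sigma=\theta$, and use the result as $\alpha^k_{\rm init}$. By (1.2), the test holds once $\alpha\le2(1-\theta)\underline\lambda/\zeta$. For $\alpha\le1$, the test, convexity of $P$ and (2.7) give
$$F_c(x^k+\alpha d^k)-F_c(x^k)\le\theta\alpha\omega\le\theta\alpha\Delta^k,$$
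so Step 3 accepts this value at once. If $f$ is quadratic with Hessian positive definite on each block, exact block minimization is also covered. Take $H^k$ to agree with the Hessian as a form on $V^k$, with $\alpha^k_{\rm init}=1$ and $\theta\le\sigma=\frac12$.

We use the abbreviations
$$r_k=r(x^k),\qquad S_k=\sum_{l=k}^{k+s-1}\|d^l\|^2,\qquad T_k=\sum_{l=k}^\infty\|d^l\|^2.$$
Call an index $l$ *good* if
$$\max_{V\in\mathscr V}|q_I(x^l;V)|\le\frac{\bar\lambda}{\nu\underline\lambda}\,|q_I(x^l;V^l)|,$$
where $\nu=1$ if (2.4) is not in use. By (2.8), every index satisfying (2.4) is good.

**Lemma 3.1.** *Let $\mathscr V$ be complete, let Assumption 3.1 hold, and let $\{F_c(x^k)\}$ be bounded below.*

(a) *We have $\alpha^k\ge\underline\alpha:=\min\{\alpha_0,2\beta(1-\theta)\underline\lambda/\zeta\}$ and, with $a_0=\theta(1-\gamma)\underline\alpha$,*
$$F_c(x^k)-F_c(x^{k+1})\ge a_0|q_{H^k}(x^k;V^k)|\ge\tfrac12a_0\underline\lambda\|d^k\|^2.\tag{3.2}$$
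*In particular, $T_0<\infty$.*

(b) *Under (2.3), with $B=\kappa(1+\bar\lambda+\ell\sqrt s)$,*
$$r_k\le B\sqrt{S_k}\tag{3.3}$$
*for all large $k$, and for all $k$ if $P(x)=\|Lx\|_1$.*

(c) *Under either rule, $r_k\to0$.*

*Proof.* (a) The bound on $\alpha^k$ follows from Remark 3.2. By (2.7), $\Delta^k\le(1-\gamma)\omega\le(1-\gamma)q_{H^k}(x^k;V^k)$. Now (2.2) and (2.7) give (3.2).

(b) Given $V\in\mathscr V$, choose $l\in[k,k+s-1]$ with $V^l=V$. Then
$$\|d_I(x^k;V)\|\le(1+\bar\lambda)\|d^l\|+\ell\|x^l-x^k\|\le(1+\bar\lambda+\ell\sqrt s)\sqrt{S_k}.$$
Since $S_k\to0$, Lemma 2.2 applies.

(c) Under (2.3) use (b). Under (2.4), relations (3.2) and (2.8) show that $\max_V|q_I(x^l;V)|\to0$ along the good indices. By (2.7) and (2.9), $r_l\to0$ along them. Their gaps are at most $s$, the function $r$ is Lipschitz, and $d^k\to0$. Hence $r_k\to0$. □

**Theorem 3.1.** *Consider (1.1) with $P$ polyhedral and $f$ satisfying (1.2). Let $\mathscr V$ be complete, and let $\{x^k\}$ be generated by Algorithm 2.1 under Assumptions 3.1 and 3.2. In each of the following cases, either $F_c(x^k)\downarrow-\infty$, or $x^k\to x^*\in\bar X$ and $F_c(x^k)\to F_c(x^*)$, both R-linearly.*

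(a) *The Gauss–Seidel rule (2.3) is used and Assumption 3.3 holds. In the convergent alternative,*
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\Big(1-\frac1M\Big)^{1/(2s)},\tag{3.4}$$
*where $1\le M\le C(1+\tau)^2$, and $M\le C(1+\tau)$ if $f$ is convex. The constant $C$ depends only on $P,c,\mathscr V,\zeta,s,\underline\lambda,\bar\lambda,\underline\alpha,\sigma$. It is independent of $c$ if $P(x)=\|Lx\|_1$.*

(b) *The periodic Gauss–Southwell-q rule (2.4) is used. In the convergent alternative, there is $\varrho<1$ such that, for all large $k$,*
$$F_c(x^{k+s})-F_c(x^*)\le\varrho\,\big(F_c(x^k)-F_c(x^*)\big).$$

(c) *Each sweep of $m$ iterations visits the blocks in a uniformly random order, independent of the past. Here the conclusion holds almost surely.*

*Proof.* Suppose that $\{F_c(x^k)\}$ is bounded below. In case (c), (2.3) holds with $s=2m-1$. Thus $r_k\to0$ and $d^k\to0$ in all cases. Let $\bar x^k$ be a nearest point to $x^k$ in the closed set $\bar X$. By Assumption 3.2(a), $x^k-\bar x^k\to0$, and so $\bar x^{k+1}-\bar x^k\to0$. Hence there are $\hat k$ and $\bar v$ with
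$$\|x^k-\bar x^k\|\le\tau r_k,\qquad F_c(\bar x^k)=\bar v\qquad\forall k\ge\hat k.\tag{3.5}$$

*Case (a).* Increase $\hat k$ so that, for $k\ge\hat k$, (3.3) holds and $\nabla f(\bar x^k)$ equals a fixed vector $\bar g$. Split $F_c=h+\phi$, where
$$h(x)=f(x)-\bar g^Tx,\qquad\phi(x)=cP(x)+\bar g^Tx.$$
For $l\ge\hat k$ we have $\nabla h(\bar x^l)=0$ and $0\in\partial\phi(\bar x^l)$. Thus $\phi(\bar x^l)=\min\phi$, and by (3.5) the value $h(\bar x^l)$ is independent of $l$.

We first bound $\nabla h$. By (1.2) and (3.5),
$$\|\nabla h(x^l)\|\le\Gamma r_l\qquad\forall l\ge\hat k\tag{3.6}$$
with $\Gamma=\zeta\tau$. If $f$ is convex, we take $\Gamma=\zeta+\sqrt{\zeta\tau}$ instead. To justify this, put $d=d_I(x^l)$ and $t=\|\nabla h(x^l)\|$. By (2.6), $-\nabla h(x^l)-d\in\partial\phi(x^l+d)$. Monotonicity gives $(\nabla h(x^l)+d)^T(x^l+d-\bar x^l)\le0$. Together with cocoercivity, this yields
$$t^2/\zeta\le\nabla h(x^l)^T(x^l-\bar x^l)\le t\,r_l+\tau r_l^2,$$
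so $t\le(\zeta+\sqrt{\zeta\tau})r_l$.

Now fix $k\ge\hat k$ and put
$$G=(\Gamma+1)B+\bar\lambda,\qquad\varepsilon=G\sqrt{T_k}.$$
Let $\psi$ be given by Lemma 2.4 for $\phi$ and $\varepsilon$, and set $\Phi=h+\psi$. By (2.11) with $u=0$ and $V=\mathbb R^n$, each $\bar x^l$ with $l\ge\hat k$ minimizes $\psi$. Hence $\Phi(\bar x^l)$ has a constant value $\bar\Phi$. Moreover,
$$|\Phi(x^l)-\bar\Phi|\le\tfrac\zeta2\|x^l-\bar x^l\|^2+K\varepsilon\|x^l-\bar x^l\|\to0\quad(l\to\infty).$$

We show that $\Phi$ decreases along the whole tail. For $l\ge k$, (2.6) gives
$$u^l:=-\nabla h(x^l)-H^ld^l\in\partial_{V^l}\phi(x^l+d^l).$$
By (3.3) and (3.6), $\|u^l\|\le(\Gamma B+\bar\lambda)\sqrt{T_k}\le\varepsilon$. Therefore $u^l\in\partial_{V^l}\psi(x^l+d^l)$, and so $\psi(x^l+d^l)-\psi(x^l)\le(u^l)^Td^l$. Since $\psi$ is convex and $\alpha^l\le1$,
$$\psi(x^{l+1})-\psi(x^l)\le-\alpha^l\nabla h(x^l)^Td^l-\alpha^l(d^l)^TH^ld^l.$$
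The test (3.1) is unchanged when $f$ is replaced by $h$. Adding it gives $\Phi(x^{l+1})-\Phi(x^l)\le-a\|d^l\|^2$, where $a=\sigma\underline\alpha\,\underline\lambda\le1$. Summing over $l\ge k$, we obtain
$$aT_k\le\Phi(x^k)-\bar\Phi.\tag{3.7}$$

To bound the right-hand side, let $d=d_I(x^k)$ and $u=-\nabla h(x^k)-d\in\partial\phi(x^k+d)$. Then $\|u\|\le(\Gamma+1)r_k\le\varepsilon$, so $u\in\partial\psi(x^k+d)$. Put $\zeta'=0$ if $f$ is convex, and $\zeta'=\zeta$ otherwise. We have
$$\begin{aligned}
\psi(x^k)-\psi(x^k+d)&\le K\varepsilon r_k,\\
\psi(x^k+d)-\psi(\bar x^k)&\le u^T(x^k+d-\bar x^k),\\
h(x^k)-h(\bar x^k)&\le\nabla h(x^k)^T(x^k-\bar x^k)+\tfrac12\zeta'\tau^2r_k^2.
\end{aligned}$$
The two inner products add up to $u^Td-d^T(x^k-\bar x^k)\le\varepsilon r_k+\tau r_k^2$. With (3.7), this gives
$$aT_k\le(K+1)G\sqrt{T_k}\,r_k+\big(\tau+\tfrac12\zeta'\tau^2\big)r_k^2.$$
The first term on the right is at most $\frac a2T_k+(K+1)^2G^2r_k^2/(2a)$. Consequently,
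$$T_k\le M_0r_k^2,\qquad M_0:=\frac{(K+1)^2G^2}{a^2}+\frac{2\tau+\zeta'\tau^2}{a}.\tag{3.8}$$

Although $\psi$ depends on $k$, the constant $M_0$ does not. Put $M=B^2M_0\ge1$. By (3.3), $T_k\le MS_k=M(T_k-T_{k+s})$, that is,
$$T_{k+s}\le(1-1/M)T_k\qquad\forall k\ge\hat k.\tag{3.9}$$
It follows that $\sum_l\|d^l\|<\infty$. Hence $x^k$ has a limit $x^*$, and
$$\|x^k-x^*\|\le\sum_{j\ge0}\sqrt{sT_{k+js}}\le2M\sqrt{sT_k}\qquad\forall k\ge\hat k.\tag{3.10}$$
This proves (3.4). The bounds on $M$ follow from the two choices of $(\Gamma,\zeta')$ and from Lemmas 2.2 and 2.4. The limit is stationary because $r$ is continuous. The objective values converge R-linearly because $F_c$ is Lipschitz on bounded subsets of $\Omega$.

*Cases (b) and (c).* Stationarity of $\bar x^k$ and (1.2) give $F_c(x^k)\ge\bar v-\frac\zeta2\|x^k-\bar x^k\|^2$ for $k\ge\hat k$. Since $F_c(x^k)$ is nonincreasing, $F_c(x^k)\ge\bar v$ for all $k$. The trial vector $\bar x^k-x^k$ in (2.1) gives
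$$q_I(x^k)\le\bar v-F_c(x^k)+\tfrac12(1+\zeta)\|x^k-\bar x^k\|^2.$$
Using (3.5) and $r_k^2\le2|q_I(x^k)|$, we get
$$F_c(x^k)-\bar v\le\big(1+(1+\zeta)\tau^2\big)|q_I(x^k)|.$$
By Lemma 2.3, (2.8) and (3.2), there is thus a $C_1>1$ such that
$$F_c(x^l)-\bar v\le C_1\big(F_c(x^l)-F_c(x^{l+1})\big)$$
at every large good index $l$. The gap $F_c(x^l)-\bar v$ contracts by the factor $1-1/C_1$ at these indices, and it never increases.

In case (b), any $s$ consecutive indices include a good one. In case (c), designate at the start of each sweep a block maximizing $|q_I(x^l;V)|$, breaking ties in a fixed way. The events that this block comes first are independent and have probability $1/m$. By the strong law of large numbers, the good indices almost surely have positive lower density.

In both cases the gap tends to zero R-linearly, and by (3.2) so does $\|d^k\|$. Hence $x^k$ converges R-linearly to some $x^*\in\bar X$ with $F_c(x^*)=\bar v$. □

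**Remark 3.3.** The family of all coordinate subspaces contains $\mathbb R^n$ and is therefore complete. With this family, $s=1$ and $P(x)=\|Lx\|_1$, part (b) gives [2, Theorem 3.1]. By Proposition 2.1(a), each part of the theorem fails for every incomplete family.

**Remark 3.4.** The order $M=O(1+\tau)$ for convex $f$ is optimal. Take $P=0$ and $f(x)=\frac12(x_1^2+x_2^2)+(1-\mu)x_1x_2$ with $0<\mu<1$. Then $\tau=1/\mu$, and exact cyclic coordinate minimization has asymptotic factor $(1-\mu)^2$ per sweep.

## 4. Examples

In this section $n=3$, $c=1$, $P(x)=|x_1|+|x_2|$, $\theta\le\frac12$ and $\alpha^k_{\rm init}=1$. Put $W_i=\operatorname{span}\{e_i,e_3\}$ for $i=1,2$, and
$$f_0(x)=\tfrac12\|x\|^2+\tfrac12x_3(x_1-x_2).$$
The Hessian $Q$ of $f_0$ has eigenvalues $1$ and $1\pm1/\sqrt2$, and $f_0+P$ has the unique minimizer $0$. All families below are complete by Proposition 2.1(c).

**Example 4.1** (one sweep need not contract the objective uniformly). Let $f=f_0$ and $H^k=I$. Cycle through the lines spanned by $e_2$, $e_2-e_1$, $e_1$, $e_3$. Each step is an exact minimization and satisfies (3.1) with $\sigma=\frac12$. For $0<t<1$, the first sweep from $x^0=(t,0,2t)$ is
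$$(t,0,2t)\to(t,0,2t)\to(0,t,2t)\to(0,t,2t)\to(0,t,t/2).$$
Hence
$$\frac{F_c(x^4)}{F_c(x^0)}=\frac{t+3t^2/8}{t+7t^2/2}\to1\quad(t\to0).$$
The contraction factor of [12] thus equals one, even if the starting point is restricted to a neighborhood of the minimizer. Theorem 3.1(a) nevertheless applies, and Corollary 5.1(b) below gives a global linear rate.

**Example 4.2** (Assumption 3.3(b) cannot be dropped). Let $f=f_0$ and $U=\operatorname{span}\{e_2-e_1\}$, and cycle through $U,W_1,U,W_2$. Put $t_j=1/(10(j+1))$, $t=t_j$ and $t'=t_{j+1}$. Then $t/2\le t'<t$ and $t-t'=10tt'$. With $\omega$ as in Lemma 2.1, the unit step passes (2.2) whenever $d^TQd\le|\omega|$.

At $(t,0,t)$, use $U$ and $H=(t/t')I$. Then $d=t'(e_2-e_1)$ and $d^TQd=2t'^2\le2tt'=|\omega|$. The next point is $(t-t',t',t)$, where the first and third partial derivatives of $f$ both equal $g:=3t/2-t'$.

Now use $W_1$ and $H=\lambda I$ with $\lambda=g/(t+t')\in[\frac14,\frac23]$. Since $|g-\lambda(t-t')|\le1$, the direction is $d=-(t-t',0,t+t')$. Moreover,
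$$d^TQd\le2\|d\|^2=4(t^2+t'^2)\le10tt'=t-t'\le|\omega|.$$
The next point is $(0,t',-t')$.

The map $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$ preserves $f$, $P$ and $U$, and exchanges $W_1$ and $W_2$. So the construction repeats, and $\|x^{2j}\|=\sqrt2\,t_j$ for all $j$. Convergence is sublinear, although every other hypothesis of Theorem 3.1(a) holds.

**Example 4.3** (Assumption 3.3(a) cannot be dropped). Let $f(x)=x_3(x_1+x_2)$. Then $\bar X=\{(0,0,y):|y|\le1\}$ and $F_c=0$ on $\bar X$, so Assumption 3.2 holds by Remark 3.1. Cycle through
$$\operatorname{span}\{(-1,1,-1)\},\quad W_1,\quad\operatorname{span}\{(1,-1,-1)\},\quad W_2.$$
Put $t_j=(j+5)^{-2}$, $t=t_j$ and $t'=t_{j+1}$. From $(t,0,y)$ with $|y|\le\frac12$, the choices $H=\frac{t}{3t'}I$ and then $H=I$ give
$$(t,0,y)\to(t-t',t',y-t')\to(0,t',y-t-t').$$
Both unit steps satisfy (3.1) with $\sigma=\frac12$, and hence (2.2). Indeed, $f$ is affine along the first, and $d_1d_3\le\frac12\|d\|^2$ for the second.

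Start at $(t_0,0,0)$ and repeat with $x_1$ and $x_2$ exchanged. Since $2\sum_jt_j<\frac12$, the bound on $y$ persists. The iterates converge to a stationary point $x^*$, but $\|x^{2j}-x^*\|\ge\sum_{i\ge j}t_i\ge1/(j+5)$.

## 5. Application to restoration and constrained problems

For $P(x)=\|Lx\|_1$, the rate can be made independent of the regularization parameter and, in (1.3), of the observed data.

**Corollary 5.1.** *Let $P(x)=\|Lx\|_1$ and let $\mathscr V$ be complete. Run Algorithm 2.1 with the Gauss–Seidel rule under Assumptions 3.1 and 3.3(b).*

(a) *For problem (1.3) with any matrix $A$, the iterates converge to a minimizer, and (3.4) holds with $M$ independent of $b$, $c$ and $x^0$.*

(b) *If $f$ is $\mu$-strongly convex, then for all $k\ge0$,*
$$\|x^k-x^*\|\le CM^{3/2}\Big(1-\frac1M\Big)^{\lfloor k/s\rfloor/2}\|x^0-x^*\|,\qquad1\le M\le C(1+1/\mu),$$
*where $C$ depends only on $L,\mathscr V,\zeta,s,\underline\lambda,\bar\lambda,\underline\alpha,\sigma$.*

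*Proof.* (a) Problem (1.3) is equivalent to a convex quadratic program that is bounded below, so it has a minimizer. Put $Q=2A^TA$ and $X_c(y)=\{x:y\in Qx+c\,\partial P(x)\}$. Then $\bar X=X_c(2A^Tb)$ and $X_c(y)=cX_1(y/c)$. So one Robinson constant $C_2$ serves for all $b$ and $c$.

For $d=d_I(x)$, (2.6) gives $x+d\in X_c(2A^Tb+(Q-I)d)$. Hence Assumption 3.2(a) holds with $\tau=1+C_2\|Q-I\|$. Apply Theorem 3.1(a) and Remark 3.1.

(b) For $d=d_I(x)$, monotonicity of $\partial P$ gives $(\nabla f(x)-\nabla f(x^*)+d)^T(x+d-x^*)\le0$. Hence $\mu\|x-x^*\|\le(1+\zeta)r(x)$ for all $x$. By Lemma 3.1(b), the proof of Theorem 3.1(a) then applies with $\hat k=0$ and $\tau=(1+\zeta)/\mu$. By (3.8), $T_0\le M\ell^2\|x^0-x^*\|^2$. Now use (3.9) and (3.10). □

**Difference matrices.** If $L$ is the first-order difference matrix, its kernel is spanned by the all-ones vector. If $L=\operatorname{tridiag}(-1,2,-1)$, the elementary vectors of its range are the multiples of the $e_i$, and $L^{-1}e_i$ has full support. In both cases, Proposition 2.1(c) shows that a family of coordinate subspaces is complete only if it contains $\mathbb R^n$.

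For $n\ge4$, the blocks of two or three adjacent coordinates used in [2, Section 4] are therefore incomplete. The global convergence of the Gauss–Seidel rule announced in the introduction of [2] does not hold for them in general; Theorem 3.1 of that paper is unaffected. Adding $n$ lines restores completeness. One can use the lines spanned by $e_j+\dots+e_n$ in the first case and by the columns of $L^{-1}$ in the second.

**Total variation with sparsity.** On a graph with nonnegative weights, let
$$P(x)=\sum_{\text{edges }ij}w_{ij}|x_i-x_j|+\sum_iw_i|x_i|.$$
The lines spanned by the indicator vectors of connected vertex sets form a complete family. Indeed,
$$x=\int_0^\infty\big(\mathbf 1_{\{x>t\}}-\mathbf 1_{\{x<-t\}}\big)\,dt,\qquad P(x)=\int_0^\infty\big(P(\mathbf 1_{\{x>t\}})+P(\mathbf 1_{\{x<-t\}})\big)\,dt,$$
and $P$ is additive over the connected components of each level set. This gives (2.5). For the one-dimensional fused lasso, Corollary 5.1 thus applies to a cycle of $n(n+1)/2$ scalar subproblems, with any design matrix. For a two-dimensional image this family is exponentially large.

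**Linear coupling constraints.** Let $P$ be a separable polyhedral function plus the indicator of $\{x:Nx=b\}$. The coordinate subspaces of dimension $\min\{n,\operatorname{rank}N+1\}$ form a complete family, by the conformal decomposition used in [19]. To see this, write a feasible direction $d$ as a conformal sum of elementary vectors $d_i$ of $\ker N$. Each $d_i$ lies in a block, and separability gives
$$P'(x;d)=\sum_iP'(x;d_i)\ge u^Td\qquad\forall u\in\bigcap_V\partial_VP(x).$$
In particular, consider the dual of the support vector machine with a bias term. Under Assumptions 3.1 and 3.3(b), cycling through all pairs of variables converges R-linearly. Neither a positive definite kernel matrix, strict complementarity, nor a variable strictly between its bounds is needed.

## 6. Concluding remarks

For a polyhedral nonseparable term, the condition on the blocks that rules out stalling also suffices for linear convergence under the Luo–Tseng assumptions. Periodic greedy steps and random sweeps need nothing more. The Gauss–Seidel rule needs the curvature test and, for nonconvex $f$, agreement of $\nabla f$ at nearby stationary points.

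Our constants come from Hoffman bounds and may grow quickly with the dimension, and we have made no numerical comparison. Dimension-explicit estimates for particular matrices $L$, and small adaptive families for two-dimensional images, remain to be found.
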